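\documentclass{article}

\usepackage{a4wide}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\N}{{\mathbb N}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Prob}{{\mathbb P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sx}{\mathsf{x}}
\newcommand{\sy}{\mathsf{y}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\zer}{\operatorname{zer}}

\title{Asymptotic regularity of the VAM iteration with error terms in normed spaces: an exact criterion and rates of optimal order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent We give a necessary and sufficient condition on the parameters of the viscosity approximation method with error terms for its asymptotic regularity, for all $m$-accretive operators in all normed spaces. The criterion holds under a mild growth restriction on the resolvent parameters, and only under this restriction. We compute uniform rates whose exponents are optimal. This removes the divergence hypothesis from a theorem of Firmino and Leu\c{s}tean and, for bounded iterations, weakens its three summability hypotheses to convergence to zero. As applications, we obtain strong convergence in uniformly smooth spaces and linear rates for errors of order $n^{-3/2}$.
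\end{abstract}

\section{Introduction}

Let $A$ be an $m$-accretive operator on a real normed space $X$, with resolvents $J_\lambda$ and with at least one zero, and let $f:X\to X$ be a $\rho$-contraction, where $\rho\in[0,1)$. Firmino and Leu\c{s}tean \cite{FL24} considered the iteration
\begin{equation}\label{VAMe}
\mathrm{VAMe}\qquad x_0\in X,\quad x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)J_{\lambda_n}x_n+e_n,
\end{equation}
with weights $\alpha_n\in[0,1]$, resolvent parameters $\lambda_n>0$ and errors $e_n\in X$. Without errors, this is the viscosity approximation method (VAM) of Xu et al.\ \cite{Xu22}. For constant $f$ it is the Halpern-type proximal point algorithm \cite{KT00,Xu02}.

The main theorem of Firmino and Leu\c{s}tean \cite[Theorem 5.1]{FL24} gives a rate for $\|x_{n+1}-x_n\|\to0$ when
\begin{equation}\label{old}
\sum_n\alpha_n=\infty,\qquad \sum_n|\alpha_{n+1}-\alpha_n|<\infty,\qquad
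\sum_n\Big|1-\frac{\lambda_{n+1}}{\lambda_n}\Big|<\infty,\qquad \sum_n\|e_n\|<\infty.
\end{equation}
The same authors \cite{FL25} extended the error-free case to families of nonexpansive mappings in $W$-hyperbolic spaces, where they also considered the conditions $|\alpha_{n+1}-\alpha_n|=o(\alpha_n^2)$ and $\lambda_n\to\lambda>0$. For a single nonexpansive mapping, Dumitru and Leu\c{s}tean \cite{DL26} obtained better rates by expressing the divergence of $\sum\alpha_n$ through infinite products. All these arguments apply Xu's lemma \cite{Xu02} to a one-step recursion, so they need both this divergence and some regularity of the parameters. Regularity can be avoided under geometric assumptions that include uniform convexity, as shown by Aoyama and Toyoda \cite{AT17} and, quantitatively, by Kohlenbach \cite{Koh20}. For Halpern's iteration it can also be avoided by inserting an averaging step \cite{Suz07}.

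In this paper we find the exact condition for \eqref{VAMe} in arbitrary normed spaces. Put
\begin{equation}\label{delta}
\ell_n=\frac{|\lambda_{n+1}-\lambda_n|}{\max\{\lambda_n,\lambda_{n+1}\}},\qquad
\delta_n=|\alpha_{n+1}-\alpha_n|+\alpha_n(1-\alpha_n)\ell_n,\qquad
R_{l,n}=\Big(\sum_{i=l}^n\lambda_i^2\Big)^{1/2},
\end{equation}
and consider the growth restriction
\begin{equation}\label{G}
\lim_{L\to\infty}\ \limsup_{n\to\infty}\frac{\lambda_n}{R_{n-L,n}}=0.\tag{G}
\end{equation}
It holds for every sequence in a compact subinterval of $(0,\infty)$, and also whenever $\limsup\lambda_{n+1}/\lambda_n\le1$, in particular under \eqref{old}. Assuming \eqref{G}, we prove that \emph{all bounded VAMe iterations with $e_n\to0$ are asymptotically regular if and only if $\delta_n\to0$} (Theorem~\ref{criterion}). For every $(\lambda_n)$ that violates \eqref{G}, this equivalence fails for some $(\alpha_n)$. Boundedness is automatic if the errors are summable or are $O(\alpha_n)$.

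Our main quantitative result is Theorem~\ref{window}. If $\lambda_{n-L},\dots,\lambda_n$ are within a factor $\Lambda$ of each other and $K$ bounds the iteration, it gives
\[
\|x_{n+1}-x_n\|\le C(\Lambda,\rho)\left(\frac K{\sqrt{L+1}}+K\sum_{i=n-L}^{n-1}\delta_i+\sum_{i=n-L}^n\frac{\|e_i\|}{\sqrt{n-i+1}}\right)
\]
with an explicit constant. The resulting rates involve no rate of divergence, and their exponents cannot be lowered even in the Euclidean plane. We also obtain rates for $\|x_n-J_\gamma x_n\|\to0$ with no regularity of $(\alpha_n)$ or $(\lambda_n)$, and strong convergence in uniformly smooth spaces that need not be uniformly convex. Finally, the linear rates of \cite{FL24}, proved there for errors of order $n^{-2}$, persist for errors of order $n^{-3/2}$, and this exponent is sharp.

The proofs use the accretivity of $A$ on all pairs of iterates. Two-index estimates of this kind go back to Crandall and Liggett \cite{CL71} and Kobayashi \cite{Kob75}. Reading such a recursion as a random walk is an idea from the study of the Krasnosel'ski\u{\i}--Mann iteration \cite{BB96,CSV14,BC18}. In that setting, Bravo, Cominetti and Pavez-Sign\'e \cite{BCP19} treated errors as rewards collected by the walk and obtained square-root weights like those above. The new ingredients here are a walk that couples the viscosity terms of two iterates and is killed only by a mismatch of the parameters, and a supermartingale that controls it. For $\alpha_n=0$, $e_n=0$ and constant $\lambda_n$, qualitative asymptotic regularity is due to Reich and Shafrir \cite{RS87}.

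\section{Preliminaries}

We write $\N^*=\N\setminus\{0\}$, and intervals of indices consist of integers. An operator $A:X\to2^X$ is \emph{accretive} if $\|x-y\|\le\|x-y+\gamma(u-v)\|$ whenever $u\in Ax$, $v\in Ay$ and $\gamma>0$. It is \emph{$m$-accretive} if, in addition, $\mathrm{Id}+\gamma A$ is onto for every $\gamma>0$. In this case $J_\gamma=(\mathrm{Id}+\gamma A)^{-1}:X\to X$ is nonexpansive, its fixed points form the set $\zer A$ of zeros of $A$, and $(x-J_\gamma x)/\gamma\in AJ_\gamma x$.

\begin{lemma}
Let $A$ be $m$-accretive, $\gamma,\lambda>0$, $x\in X$ and $v\in Ay$. Then
\begin{align}
\|y-J_\gamma y\|&\le\gamma\|v\|,\label{res1}\\
\|J_\gamma x-J_\lambda x\|&\le|1-\gamma/\lambda|\,\|x-J_\lambda x\|.\label{res2}
\end{align}
\end{lemma}
\begin{proof}
We have $y=J_\gamma(y+\gamma v)$, so \eqref{res1} holds and $\|J_\gamma x-y\|\le\|x-y-\gamma v\|$. For \eqref{res2}, take $y=J_\lambda x$ and $v=(x-y)/\lambda$.
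\end{proof}

The following operator is used for the lower bounds. Let $X_*$ be the space of bounded complex functions on $\{\zeta\in\C\mid\operatorname{Re}\zeta\ge0\}$ with the supremum norm, regarded as a real Banach space. Put $(A_*x)(\zeta)=\zeta x(\zeta)$ whenever this function is bounded. Since $|1+\gamma\zeta|\ge1$, the operator $A_*$ is $m$-accretive, with $(J_\gamma x)(\zeta)=x(\zeta)/(1+\gamma\zeta)$ and $0\in\zer A_*$.

\section{Quantitative notions and auxiliary lemmas}

Let $u_n\ge0$ and $\varphi:\N\to\N$. We call $\varphi$ a \emph{rate} for $u_n\to0$ if $u_n\le1/(k+1)$ for all $k$ and all $n\ge\varphi(k)$. We call it a \emph{Cauchy modulus} of $\sum u_n$ if $\sum_{n>\varphi(k)}u_n\le1/(k+1)$ for all $k$. A sequence $(x_n)$ is \emph{asymptotically regular} if $\|x_{n+1}-x_n\|\to0$. It is \emph{$(J_{\lambda_n})$-asymptotically regular} if $\|x_n-J_{\lambda_n}x_n\|\to0$, and \emph{$J_\gamma$-asymptotically regular} if $\|x_n-J_\gamma x_n\|\to0$. A rate for one of these properties is a rate for the corresponding limit.

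\subsection{Lemmas on supermartingales and real sequences}

The first lemma is standard. Part (iii) is a form of Burkholder's weak type inequality for the square function \cite{Bur73}.

\begin{lemma}\label{mart}
Let $(Z_j)$ be a nonnegative supermartingale with $Z_0$ constant, let $R>0$ and put $W_j=\min\{Z_j,R\}$. Then
\begin{enumerate}
\item $\Prob(\sup_jZ_j>R)\le Z_0/R$;
\item $W_0^2+\E\sum_j(W_{j+1}-W_j)^2\le2RZ_0$;
\item $\Prob\big(Z_0^2+\sum_j(Z_{j+1}-Z_j)^2\ge R^2\big)\le3Z_0/R$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) is the maximal inequality. Since $(W_j)$ is a supermartingale, the last term in
\[
(W_{j+1}-W_j)^2=(R-W_{j+1})^2-(R-W_j)^2+2(R-W_j)(W_{j+1}-W_j)
\]
has nonpositive expectation. Hence $\E\sum_j(W_{j+1}-W_j)^2\le R^2-(R-W_0)^2$, which gives (ii). Outside the event in (i) we have $Z_j=W_j$ for all $j$, so (iii) follows from (i), (ii) and Markov's inequality.
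\end{proof}

The second lemma is needed only for strong convergence.

\begin{lemma}[Xu \cite{Xu02}]\label{xu}
Let $u_n,c_n\ge0$ and $t_n\in[0,1]$ satisfy $u_{n+1}\le(1-t_n)u_n+t_ng_n+c_n$. If $\sum t_n=\infty$, $\limsup g_n\le0$ and $\sum c_n<\infty$, then $u_n\to0$.
\end{lemma}

\section{The VAMe iteration for $m$-accretive operators in normed spaces}

From now on, $X$, $A$, $f$ and $(x_n)$ are as in \eqref{VAMe}, and $z\in\zer A$. Besides \eqref{delta}, we use the notation
\[
y_n=J_{\lambda_n}x_n,\qquad v_n=\frac{x_n-y_n}{\lambda_n}\in Ay_n,\qquad s_n=\|x_{n+1}-x_n\|,\qquad\eps_n=\|e_n\|.
\]
We say that $K$ is a \emph{bound on} $I\subseteq\N$ if $\|x_i-z\|,\|f(x_i)-z\|\le K$ for all $i\in I$. Any two of the points $x_i$, $f(x_i)$, $J_\gamma x_i$ with $i\in I$ and $\gamma>0$ are then at distance at most $2K$. A bound on $\N$ exists if and only if $(x_n)$ is bounded. The next two lemmas are variants of estimates from \cite[Section 4]{FL24}.

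\begin{lemma}\label{bounded}
If $\eps_i\le D\alpha_i+c_i$ for all $i$, where $D,c_i\ge0$, then
\[
\max\Big\{\|x_0-z\|,\frac{\|f(z)-z\|+D}{1-\rho}\Big\}+\sum_{i<n}c_i
\]
is a bound on $[0,n]$.
\end{lemma}
\begin{proof}
This follows by induction from $\|f(x_i)-z\|\le\rho\|x_i-z\|+\|f(z)-z\|$ and
\[
\|x_{i+1}-z\|\le(1-(1-\rho)\alpha_i)\|x_i-z\|+\alpha_i(\|f(z)-z\|+D)+c_i.\qedhere
\]
\end{proof}

\begin{lemma}\label{onestep}
If $K$ is a bound on $[n,n+1]$, then $\|y_{n+1}-y_n\|\le s_n+2K\ell_n$ and
\[
s_{n+1}\le(1-(1-\rho)\alpha_n)s_n+2K\big(|\alpha_{n+1}-\alpha_n|+(1-\alpha_n)\ell_n\big)+\eps_n+\eps_{n+1}.
\]
If $\alpha_n>0$, the term containing $K$ in the last inequality is at most $2K\delta_n/\alpha_n$.
\end{lemma}
\begin{proof}
By \eqref{res2} with $\lambda=\max\{\lambda_n,\lambda_{n+1}\}$, we have $\|J_{\lambda_{n+1}}x_n-y_n\|\le2K\ell_n$. This gives the first inequality. The second follows from it and from the identity
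\begin{equation}\label{diff}
\begin{aligned}
x_{n+2}-x_{n+1}={}&\alpha_n(f(x_{n+1})-f(x_n))+(1-\alpha_n)(y_{n+1}-y_n)\\
&+(\alpha_{n+1}-\alpha_n)(f(x_{n+1})-y_{n+1})+e_{n+1}-e_n.
\end{aligned}
\end{equation}
The last assertion is clear from \eqref{delta}.
\end{proof}

\subsection{A random walk on pairs of indices}

For $i\ge1$ put $a_i=\alpha_{i-1}/\lambda_i$ and $b_i=(1-\alpha_{i-1})/\lambda_i$. Given $1\le m<n$, let $\underline\alpha$ and $\overline\alpha$ be the minimum and the maximum of $\alpha_{m-1},\alpha_{n-1}$. Let $\underline a$ and $\overline a$ be the minimum and the maximum of $a_m,a_n$, and let $q=b_m+b_n+\overline a>0$. Writing $f_i=f(x_i)$, we have
\begin{align}
x_n-x_m={}&\underline\alpha(f_{n-1}-f_{m-1})+(1-\overline\alpha)(y_{n-1}-y_{m-1})\notag\\
&+(\overline\alpha-\underline\alpha)w+e_{n-1}-e_{m-1},\label{idx}\\
q(y_n-y_m)+v_n-v_m={}&b_n(y_{n-1}-y_m)+b_m(y_n-y_{m-1})+\underline a(f_{n-1}-f_{m-1})\notag\\
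&+(\overline a-\underline a)w'+\frac{e_{n-1}}{\lambda_n}-\frac{e_{m-1}}{\lambda_m},\label{idy}
\end{align}
where
\[
w=\begin{cases}f_{n-1}-y_{m-1}&\text{if }\alpha_{n-1}\ge\alpha_{m-1},\\ y_{n-1}-f_{m-1}&\text{otherwise,}\end{cases}
\qquad
w'=\begin{cases}f_{n-1}-y_m&\text{if }a_n\ge a_m,\\ y_n-f_{m-1}&\text{otherwise.}\end{cases}
\]
Both identities follow by comparing coefficients. For \eqref{idy}, first substitute
\[
v_i=a_i(f_{i-1}-y_i)+b_i(y_{i-1}-y_i)+e_{i-1}/\lambda_i\qquad(i=m,n).
\]
In particular, they hold for any sequences in a vector space that satisfy $x_{i+1}=\alpha_if_i+(1-\alpha_i)y_i+e_i$ and $v_i=(x_i-y_i)/\lambda_i$.

Their coefficients define a Markov chain $(S_j)$. Its states are the symbols $\sx(m,n)$ and $\sy(m,n)$ for $0\le m\le n$, together with a state $\dagger$. We call $m$ the \emph{lower} and $n$ the \emph{upper} index. States with $1\le m<n$ are \emph{active}, and all others are absorbing. The transitions from active states are as follows.
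\[
\begin{array}{c|cccc}
\text{from }\sx(m,n)\text{ to}&\sx(m-1,n-1)&\sy(m-1,n-1)&\dagger&\\
\text{probability}&\underline\alpha&1-\overline\alpha&\overline\alpha-\underline\alpha&\\[1mm]\hline
\text{from }\sy(m,n)\text{ to}&\sy(m,n-1)&\sy(m-1,n)&\sx(m-1,n-1)&\dagger\\
\text{probability}&b_n/q&b_m/q&\underline a/q&(\overline a-\underline a)/q
\end{array}
\]
For a fixed initial state, the absorption time $T$ is bounded.

Consider a step from an active state with indices $m,n$. We say that it \emph{drops the upper index $n$} unless it leads to $\sy(m-1,n)$, and that it \emph{drops the lower index $m$} unless it leads to $\sy(m,n-1)$. From $\sx(m,n)$ both indices are always dropped. From $\sy(m,n)$, the indices $n$ and $m$ are dropped with respective probabilities
\begin{equation}\label{drop}
\frac{b_n+\overline a}q\ge\frac1{q\lambda_n}\qquad\text{and}\qquad\frac{b_m+\overline a}q\ge\frac1{q\lambda_m}.
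\end{equation}
Each $l\ge1$ is dropped at most once as an upper index and at most once as a lower index. Let $\pi_l$ be the expected number of times that $l$ is dropped. Both main estimates of Section~\ref{main} rest on the next inequality.

\begin{proposition}\label{repr}
Let $S_0$ have upper index $N$ and let $K$ be a bound on $[0,N]$. Put $d(\sx(m,n))=\|x_n-x_m\|$, $d(\sy(m,n))=\|y_n-y_m\|$ and $d(\dagger)=2K$. Then
\[
d(S_0)\le\E\,d(S_T)+\sum_{l=1}^N\pi_l\,\eps_{l-1}.
\]
\end{proposition}
\begin{proof}
By accretivity, $q\|y_n-y_m\|\le\|q(y_n-y_m)+v_n-v_m\|$. Moreover, $\|w\|,\|w'\|\le2K$ and $\|f_{n-1}-f_{m-1}\|\le\|x_{n-1}-x_{m-1}\|$. Take norms in \eqref{idx} and \eqref{idy} and use \eqref{drop}. Whenever $S_j$ is active, this gives
\[
d(S_j)\le\E\Big[d(S_{j+1})+\sum_{l\text{ dropped in this step}}\eps_{l-1}\ \Big|\ S_j\Big].
\]
Now sum over $j<T$ and take expectations.
\end{proof}

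\subsection{Quantitative hypotheses on the parameters}

The rates will be expressed through the following data.
\begin{align*}
(Q\delta)&\quad\delta_n\to0\text{ with rate }\sigma;\\
(Q\alpha)&\quad\alpha_n\to0\text{ with rate }\sigma_0;\\
(Qe)&\quad\eps_n\to0\text{ with rate }\theta;\\
(Q1\lambda)&\quad\Lambda\in\N^*,\ \nu:\N\to\N,\text{ and }\lambda_i\le\Lambda\lambda_j\text{ whenever }i,j\ge\nu(L)\text{ and }|i-j|\le L;\\
(Q2\lambda)&\quad\Lambda_0\in\N^*,\ N_0\in\N,\text{ and }\lambda_n\ge1/\Lambda_0\text{ for }n\ge N_0;\\
(Q\Sigma)&\quad\textstyle\sum|\alpha_{n+1}-\alpha_n|,\ \sum\ell_n,\ \sum\eps_n\text{ converge with Cauchy moduli }\chi_1,\chi_2,\chi_3.
\end{align*}
Hypothesis $(Q1\lambda)$ implies \eqref{G}. It holds if $0<\inf\lambda_n\le\sup\lambda_n<\infty$, and also if $\lambda_{n+1}/\lambda_n\to1$. Since $\ell_n\le|1-\lambda_{n+1}/\lambda_n|$, Cauchy moduli for the last three series in \eqref{old} give $(Q\Sigma)$.

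\section{Rates of asymptotic regularity, $(J_{\lambda_n})$-asymptotic regularity and $J_\gamma$-asymptotic regularity}\label{main}

We begin by bounding one step of the iteration in terms of the parameters in any preceding interval. The numerical constants have not been optimized.

\begin{theorem}\label{window}
Let $0\le p\le N$, let $K$ be a bound on $[p,N+1]$, and assume that $\lambda_i\le\Lambda\lambda_j$ for all $i,j\in[p,N]$. Let $M\ge\max\{67\Lambda,3/\sqrt{1-\rho}\}$, and let $B,c\ge0$ satisfy
\[
\|x_i-x_p\|,\ \|y_i-y_p\|\le B+c(i-p)\qquad\text{for all }i\in[p,N+1].
\]
(One can always take $B=2K$ and $c=0$.) Then
\begin{equation}\label{mainineq}
\|x_{N+1}-x_N\|\le\frac{MB}{\sqrt{N-p+1}}+4\Lambda c+16\Lambda K\sum_{i=p}^{N-1}\delta_i+2M\sum_{i=p}^N\frac{\eps_i}{\sqrt{N-i+1}}.
\end{equation}
\end{theorem}
\begin{proof}
Restarting the iteration at $x_p$, we may assume that $p=0$. Replacing $A$ by $\mu A$ and each $\lambda_i$ by $\lambda_i/\mu$ changes none of $x_i$, $y_i$, $\delta_i$. So we may also assume that $1\le\lambda_i\le\Lambda$ for $i\le N$. Put $\Delta=\sum_{i<N}\delta_i$. Since $s_N\le2K$, it suffices to treat the case
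\[
\Delta\le\frac1{8\Lambda}.
\]

Suppose first that $\alpha_i>1/2$ for some $i\le N$. Then $\alpha_i\ge3/8$ for all $i\le N$. Put $\vartheta=1-\frac38(1-\rho)\ge\frac58$. Iterating Lemma~\ref{onestep}, and using $s_0\le B+c$ and $1+1/\vartheta\le3$, we get
\[
s_N\le\vartheta^N(B+c)+6K\Delta+3\sum_{i=0}^N\vartheta^{N-i}\eps_i.
\]
From $(j+1)\vartheta^j\le1/(1-\vartheta)$ we obtain
\[
\vartheta^j\le\vartheta^{j/2}\le\frac2{\sqrt{(1-\rho)(j+1)}}\le\frac{2M}{3\sqrt{j+1}},
\]
and \eqref{mainineq} follows.

For the rest of the proof, $\alpha_i\le1/2$ for all $i\le N$. Start the walk at $S_0=\sx(N,N+1)$. Every state $\sy(m,n)$ that it visits has $n\le N$. Neither $\lambda_{N+1}$ nor $\delta_N$ affects the walk or \eqref{mainineq}, and below we read them as $1$ and $0$, respectively.

\medskip\noindent\emph{Step 1: a supermartingale.} Put $\xi_i=\sum_{l<i}(1-\alpha_l)\lambda_l$ and $\eta_i=\xi_i+\lambda_i$. Define
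\[
Z(\sx(m,n))=\xi_n-\xi_m+\Lambda,\qquad Z(\sy(m,n))=\eta_n-\eta_m+\Lambda,\qquad Z(\dagger)=0,
\]
and $Z_j=Z(S_j)$. Then $Z_0\le2\Lambda$. At every visited state with indices $m,n$,
\begin{equation}\label{Zlow}
Z\ge\xi_n-\xi_m+\lambda_n\ge\frac12\sum_{l=m}^n\lambda_l\ge\frac{n-m}2.
\end{equation}
The identities \eqref{idx} and \eqref{idy} apply to the real sequences $x_i=f_i=\xi_i$, $y_i=\eta_i$, $e_i=0$. For these sequences $v_i=-1$, so $v_n-v_m=0$. Also $w,w'\ge-\Lambda=Z(\dagger)-\Lambda$, because $(\xi_i)$ is nondecreasing and $m\le n-1$. The identities therefore give $Z_j-\Lambda\ge\E[Z_{j+1}-\Lambda\mid S_j]$. Thus $(Z_j)$ is a nonnegative supermartingale, and $\E Z_\tau\le2\Lambda$ for every stopping time $\tau\le T$.

\medskip\noindent\emph{Step 2: $\Prob(S_T=\dagger)\le8\Lambda\Delta$.} For $1\le i<N$,
\[
|a_{i+1}-a_i|\le\alpha_i\Big|\frac1{\lambda_{i+1}}-\frac1{\lambda_i}\Big|+\frac{|\alpha_i-\alpha_{i-1}|}{\lambda_i}
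\le2\alpha_i(1-\alpha_i)\ell_i+|\alpha_i-\alpha_{i-1}|.
\]
Hence $\overline a-\underline a\le2\sum_{i=m-1}^{n-1}\delta_i$ at an active state $\sy(m,n)$. At an active state $\sx(m,n)$ we have $\overline\alpha-\underline\alpha\le\sum_{i=m-1}^{n-2}\delta_i$. Let $u$ be the probability of dropping the upper index from the state in question. By \eqref{drop} and $\lambda_n\ge1$, the probability of moving to $\dagger$ is in both cases at most $2u\lambda_n\sum_{i=m-1}^{n-1}\delta_i$. Summing over the steps of the walk, we get
\[
\Prob(S_T=\dagger)\le2\sum_{i<N}\delta_i\,\E G_i.
\]
Here $G_i$ is the sum of $\lambda_n$ over all steps that start from a state with $m\le i+1\le n$ and drop its upper index $n$.

The lower index starts at $N\ge i+1$ and decreases by at most one in each step. Let $\tau_i$ be the first time at which it equals $i+1$, with $\tau_i=T$ if this never happens. If $\tau_i=T$, then $G_i=0$. Otherwise let $n$ be the upper index of $S_{\tau_i}$. Each upper index is dropped at most once, so $G_i\le\sum_{l=i+1}^n\lambda_l\le2Z_{\tau_i}$ by \eqref{Zlow}. Thus $\E G_i\le4\Lambda$, which proves the claim.

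\medskip\noindent\emph{Step 3: $\Prob(T\ge t)\le M/\sqrt{t+1}$ for all $t\in\N$.} At an active state $\sy(m,n)$ we have $q\le1/\lambda_m+1/\lambda_n\le2$. So the walk moves to $\sy(m,n-1)$ with probability at least $1/(4\lambda_n)$. This move decreases $Z$ by
\[
\eta_n-\eta_{n-1}=\lambda_n-\alpha_{n-1}\lambda_{n-1}\ge\frac{\lambda_n}2-\Lambda\alpha_{n-1}\ell_{n-1}\ge\frac{\lambda_n}2-2\Lambda\Delta\ge\frac{\lambda_n}4.
\]
Let $R>0$, and let $\tau$ be the minimum of $T$ and the first $j$ with $Z_j>R$. Let $V_{\sx}$ and $V_{\sy}$ be the expected numbers of times $j<\tau$ at which $S_j$ is of type $\sx$ and of type $\sy$, respectively. At each such time of type $\sy$, the conditional mean square increment of $\min\{Z_j,R\}$ is at least $\lambda_n/64\ge1/64$. By Lemma~\ref{mart}(ii), $V_{\sy}\le256R\Lambda$.

From any active state the walk moves to a state of type $\sx$ with probability at most $1/2$, since $\underline\alpha\le1/2$ and $q\ge b_n+\overline a\ge2\underline a$. Hence $V_{\sx}\le1+\frac12\E\tau$. As $\E\tau=V_{\sx}+V_{\sy}$, it follows that $\E\tau\le2+512R\Lambda$. By Lemma~\ref{mart}(i) and Markov's inequality,
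\[
\Prob(T\ge t)\le\Prob(\tau<T)+\Prob(\tau+1\ge t+1)\le\frac{2\Lambda}R+\frac{3+512R\Lambda}{t+1}.
\]
For $R=\sqrt{t+1}/16$, the right-hand side is at most $67\Lambda/\sqrt{t+1}$.

\medskip\noindent\emph{Step 4: conclusion.} The index $i+1$ can be dropped only if $T\ge N-i$. By Step 3, $\pi_{i+1}\le2M/\sqrt{N-i+1}$ for $0\le i\le N$. Suppose that $S_T\ne\dagger$ has indices $m,n$. If $m=n$, then $d(S_T)=0$. Otherwise $m=0$, so $T\ge N$, and $d(S_T)\le B+cn\le B+2cZ_T$ by \eqref{Zlow}. By Steps 1--3,
\[
\E\,d(S_T)\le16\Lambda K\Delta+\frac{MB}{\sqrt{N+1}}+4\Lambda c.
\]
Proposition~\ref{repr} now gives \eqref{mainineq}.
\end{proof}

Choosing the length of the interval yields the rates.

\begin{theorem}\label{rates}
Let $K\in\N^*$ be a bound on $\N$. Put $M=\max\{67\Lambda,\lceil3/\sqrt{1-\rho}\,\rceil\}$ and $L_k=36M^2K^2(k+1)^2$.
\begin{enumerate}
\item If $(Q\delta)$, $(Q1\lambda)$ and $(Qe)$ hold, then $(x_n)$ is asymptotically regular with rate
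\[
\Phi(k)=L_k+\max\big\{\nu(L_k),\ \sigma(48\Lambda KL_k(k+1)),\ \theta(72M^2K(k+1)^2)\big\}.
\]
\item If $(Q\Sigma)$ holds, then, with $\Lambda=2$, $(x_n)$ is asymptotically regular with rate
\[
\Phi'(k)=L_k+\max\big\{\chi_1(120K(k+1)),\ \chi_2(120K(k+1)),\ \chi_3(6M(k+1))\big\}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Let $N\ge\Phi(k)$, respectively $N\ge\Phi'(k)$. We apply Theorem~\ref{window} with $p=N-L_k+1$, $B=2K$ and $c=0$. The first term in \eqref{mainineq} equals $1/(3(k+1))$. It suffices to bound each of the last two terms by the same number.

(i) Since $p\ge\nu(L_k)$, the hypothesis on $\lambda_p,\dots,\lambda_N$ holds. The required bounds follow from the choice of the arguments of $\sigma$ and $\theta$, together with $\sum_{j=1}^{L_k}j^{-1/2}\le2\sqrt{L_k}=12MK(k+1)$.

(ii) Both $\sum_{i\ge p}|\alpha_{i+1}-\alpha_i|$ and $\sum_{i\ge p}\ell_i$ are at most $1/(120K(k+1))$. So $\lambda_i/\lambda_j\ge\prod_{l\ge p}(1-\ell_l)\ge1/2$ for $i,j\ge p$, and $\Lambda=2$ is admissible. As $\delta_i\le|\alpha_{i+1}-\alpha_i|+\ell_i/4$, we get $32K\sum_{i\ge p}\delta_i\le1/(3(k+1))$. Finally, $2M\sum_{i\ge p}\eps_i\le1/(3(k+1))$.
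\end{proof}

\begin{remark}
By Lemma~\ref{bounded}, the constant $K_z$ of \cite[Theorem 5.1]{FL24} can serve as $K$ in (ii). So that theorem holds without the hypothesis $\sum\alpha_n=\infty$, with the rate $\Phi'$. For example, let $\alpha_n=1/(n+1)$, $\lambda_n=\lambda$ and $\eps_n=O(n^{-2})$. The rate of \cite{FL24} is exponential in $k$, the rate of \cite[Proposition 5.4]{DL26} has order $k^{1+1/(1-\rho)}$, and $\Phi'$ is quadratic for every $\rho$. When $\sum\alpha_n$ diverges quickly the earlier rates can be smaller, and one then takes the minimum.
\end{remark}

The second main estimate concerns the residual and holds for all parameter sequences.

\begin{theorem}\label{residual}
Let $0\le p<N$, let $K$ be a bound on $[p,N]$, and put $\omega_i=2K\alpha_i+\eps_i$. Then
\[
\frac{\|x_N-J_{\lambda_N}x_N\|}{\lambda_N}\le\frac{6K}{R_{p+1,N}}+6\sum_{i=p}^{N-1}\frac{\omega_i}{R_{i+1,N}}.
\]
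\end{theorem}
\begin{proof}
We may assume that $p=0$. The sequence $(x_i)$ is also the VAMe iteration with all weights equal to $0$ and with errors $x_{i+1}-y_i$. For $i\le N$ these have norm at most $\omega_i$. Consider the walk for these parameters, started at $\sy(N-1,N)$. It visits only states of type $\sy$. Put $Z(\sy(m,n))=\sum_{l=m+1}^n\lambda_l$. From an active state, $Z$ decreases by $\lambda_n$ with probability $\lambda_m/(\lambda_m+\lambda_n)$, and otherwise increases by $\lambda_m$. So $Z_j=Z(S_j)$ is a nonnegative martingale with $Z_0=\lambda_N$.

Let $Q=Z_0^2+\sum_j(Z_{j+1}-Z_j)^2$. If $l$ is dropped, as an upper or a lower index, then $Q\ge R_{l,N}^2$. If $d(S_T)\ne0$, then the lower index has reached $0$, so $Q\ge R_{1,N}^2$. By Lemma~\ref{mart}(iii),
\[
\pi_l\le\frac{6\lambda_N}{R_{l,N}},\qquad\E\,d(S_T)\le\frac{6K\lambda_N}{R_{1,N}}.
\]
Also $\pi_N\le1$. Proposition~\ref{repr} gives
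\[
\|y_N-y_{N-1}\|\le\frac{6K\lambda_N}{R_{1,N}}+6\lambda_N\sum_{i=0}^{N-2}\frac{\omega_i}{R_{i+1,N}}+\omega_{N-1}.
\]
To finish, add $\|x_N-y_{N-1}\|\le\omega_{N-1}$ and note that $R_{N,N}=\lambda_N$.
\end{proof}

If $K$ is a bound on $\N$, then $\|x_{n+1}-y_n\|\le\omega_n$ for all $n$. Together with \eqref{res1}, this yields
\begin{equation}\label{transfer}
\big|s_n-\|x_n-y_n\|\big|\le\omega_n,\qquad\|x_{n+1}-J_\gamma x_{n+1}\|\le2\omega_n+\gamma\|v_n\|.
\end{equation}

\begin{corollary}
Let $K\in\N^*$ be a bound on $\N$, and assume $(Q\alpha)$ and $(Qe)$. For $\Gamma\in\N^*$ put $P_k=144\Gamma^2K^2(k+1)^2$.
\begin{enumerate}
\item If $(Q1\lambda)$ holds and $\Gamma=\Lambda$, then $(x_n)$ is $(J_{\lambda_n})$-asymptotically regular with rate
\[
\Psi(k)=P_k+\max\{\nu(P_k),\sigma_0(7P_k),\theta(7P_k)\}.
\]
\item If $(Q2\lambda)$ holds, $\gamma>0$ and $\Gamma\ge\gamma\Lambda_0$, then $(x_n)$ is $J_\gamma$-asymptotically regular with rate
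\[
\Theta(k)=P_k+1+\max\{N_0,\sigma_0(7P_k),\theta(7P_k)\}.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
Let $N\ge\Psi(k)$, respectively $N+1\ge\Theta(k)$, and put $p=N-P_k$. Then $\omega_i\le3K/(7P_k)$ for $i\ge p$. For $p\le i<N$, the quotient $\lambda_N/R_{i+1,N}$ in (i) and the quotient $\gamma/R_{i+1,N}$ in (ii) are at most $\Gamma/\sqrt{N-i}$. By Theorem~\ref{residual} and \eqref{transfer}, both $\|x_N-y_N\|$ in (i) and $\|x_{N+1}-J_\gamma x_{N+1}\|$ in (ii) are at most
\[
\frac{6\Gamma K}{\sqrt{P_k}}+14\Gamma\sqrt{P_k}\cdot\frac{3K}{7P_k}=\frac1{k+1}.\qedhere
\]
\end{proof}

\subsection{The exact condition on the parameters}

By the \emph{model iteration} we mean \eqref{VAMe} for $A=A_*$, $x_0=\mathbf 1$, $f\equiv\mathbf 1$ and $e_n=0$, where $\mathbf 1\in X_*$ is the constant function. It satisfies $\|x_n\|\le1$ for all $n$.

\begin{theorem}\label{criterion}
Given $(\alpha_n)$ and $(\lambda_n)$, consider the following statements.
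\begin{itemize}
\item[(a)] For all $X$, $A$, $f$, $x_0$ and all errors $e_n\to0$, the iteration \eqref{VAMe} is asymptotically regular whenever it is bounded.
\item[(b)] The model iteration is asymptotically regular.
\item[(c)] $\delta_n\to0$.
\end{itemize}
Then (a)$\Rightarrow$(b)$\Rightarrow$(c). If \eqref{G} holds, the three statements are equivalent. If $(\lambda_n)$ violates \eqref{G}, there are weights with $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\sum|\alpha_{n+1}-\alpha_n|<\infty$ for which (c) holds and (b) fails.
\end{theorem}
\begin{proof}
The implication (a)$\Rightarrow$(b) is trivial.

\smallskip\noindent\emph{(b)$\Rightarrow$(c).} For real $t\ge0$, the model iteration satisfies $x_n(t),y_n(t)\in[0,1]$ and $x_{n+1}(t)\ge\alpha_n$. Also $x_{n+1}(t)\to\alpha_n$ as $t\to\infty$. Hence $|\alpha_{n+1}-\alpha_n|\le s_{n+1}$, and \eqref{diff} gives $(1-\alpha_n)|y_{n+1}(t)-y_n(t)|\le2s_{n+1}$. For $t=1/\max\{\lambda_n,\lambda_{n+1}\}$,
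\begin{align*}
|y_{n+1}(t)-y_n(t)|&\ge x_{n+1}(t)\Big|\frac1{1+\lambda_{n+1}t}-\frac1{1+\lambda_nt}\Big|-s_n\\
&\ge\alpha_n\Big(\frac1{2-\ell_n}-\frac12\Big)-s_n\ge\frac{\alpha_n\ell_n}4-s_n.
\end{align*}
Altogether, $\delta_n\le4s_n+9s_{n+1}$.

\smallskip\noindent\emph{(c)$\Rightarrow$(a) under \eqref{G}.} Let $K$ be a bound on $\N$ and let $s=\limsup s_n$. Choose $n_j\to\infty$ with $s_{n_j}\to s$ and $\alpha_{n_j}\to a\in[0,1]$. By (c), $\alpha_{n_j-l}\to a$ for each fixed $l$. Fix $L\in\N$. If $a>0$, then $L$ applications of Lemma~\ref{onestep} give
\[
s\le2K(1-(1-\rho)a)^L.
\]
If $a=0$, apply \eqref{transfer} and Theorem~\ref{residual} with $N=n_j$ and $p=n_j-L-1$. Since $\lambda_N\le R_{i+1,N}$ and $\omega_{n_j-l}\to0$ for each fixed $l$, we get
\[
s\le6K\limsup_{n\to\infty}\lambda_n/R_{n-L,n}.
\]
In both cases, letting $L\to\infty$ shows that $s=0$.

\smallskip\noindent\emph{The case where \eqref{G} fails.} The upper limit in \eqref{G} is nonincreasing in $L$. So there is $C$ such that, for every $L$, infinitely many $n$ satisfy $R_{n-L,n}\le C\lambda_n$. For $j\ge1$ put $h_j=4^j$ and choose such an index $n_j$ for $L=h_j^4$, in such a way that the intervals $[n_j-h_j^4,n_j]$ are pairwise disjoint. Split $[n_j-h_j^4,n_j-1]$ into $h_j^3$ blocks of $h_j$ consecutive indices. One of these blocks, $I_j$, satisfies $\sum_{l\in I_j}\lambda_l^2\le C^2\lambda_{n_j}^2/h_j^3$. By the Cauchy--Schwarz inequality, $\sum_{l\in I_j}\lambda_l\le C\lambda_{n_j}/h_j$.

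Let $\alpha_l=2^{-j}$ for $l\in I_j$, and $\alpha_l=0$ outside these blocks. These weights have the three required properties, and (c) holds because $\alpha_n\to0$. Evaluate the model iteration at $\zeta=\iu/\lambda_{n_j}$. For all $l$,
\[
|x_{l+1}(\zeta)-1|=(1-\alpha_l)\frac{|x_l(\zeta)-1-\lambda_l\zeta|}{|1+\lambda_l\zeta|}\le(1-\alpha_l)|x_l(\zeta)-1|+\frac{\lambda_l}{\lambda_{n_j}}.
\]
For $p=1+\max I_j$ and large $j$, this gives $|x_p(\zeta)-1|\le2\exp(-2^j)+C4^{-j}\le1/2$. The weights vanish on $[p,n_j]$, so
\[
s_{n_j}\ge\frac{|x_{n_j}(\zeta)|}{\sqrt2}\ge\frac1{2\sqrt2}\prod_{l=p}^{n_j-1}\Big(1+\frac{\lambda_l^2}{\lambda_{n_j}^2}\Big)^{-1/2}\ge\frac{\exp(-C^2/2)}{2\sqrt2}.
\]
Thus (b) fails.
\end{proof}

We do not characterize (a) for sequences $(\lambda_n)$ that violate \eqref{G}.

\subsection{Optimality of the exponents}

For constant $\lambda_n$, the rate in Theorem~\ref{rates}(i) has the form
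\begin{equation}\label{shape}
u_1(k)+\max\{\sigma(u_2(k)),\theta(u_3(k))\},
\end{equation}
where $u_1$, $u_2$ and $u_3$ have orders $k^2$, $k^3$ and $k^2$.

\begin{proposition}
Suppose that \eqref{shape} is a rate of asymptotic regularity for all VAMe iterations in the Euclidean plane with $\lambda_n=1$, $\rho=0$ and $K=1$ that satisfy $(Q\delta)$ and $(Qe)$. Then $u_1(k)/k^2$, $u_2(k)/k^3$ and $u_3(k)/k^2$ all have positive lower limits.
\end{proposition}
\begin{proof}
Let $k\ge249$ and $\beta=5/(k+1)\le1/50$, so that $\beta/4>1/(k+1)$. Take $X=\C$, $Ax=-\iu(\tan\beta)x$, $z=0$, $x_0=1$ and $f\equiv1$. Then $J_1x=\cos\beta\exp(\iu\beta)x$ and $|J_1x-x|=|x|\sin\beta$. In each of the following examples, $|x_n|\le1$.

First let $\alpha_n=0$ and $e_n=0$, with $\sigma=\theta=0$. For $n\le\beta^{-2}$ we have $s_n=\sin\beta\cos^n\beta\ge\beta/4$. Hence $u_1(k)>\beta^{-2}$.

Next let $\alpha_n=0$ and $e_n=(1-\cos\beta)\exp(\iu(n+1)\beta)$. Then $\eps_n\le\beta^2$, $x_n=\exp(\iu n\beta)$ and $s_n\ge\beta/4$ for all $n$. Replace the errors by $0$ for $n>u_1(k)$. We can then take $\sigma=0$ and a rate $\theta$ with $\theta(j)=0$ whenever $j+1\le\beta^{-2}$. Hence $u_3(k)+1>\beta^{-2}$.

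Finally let $e_n=0$ and $\alpha_n=\beta^2(1+\cos((n+1)\beta))$, so that $\delta_n\le\beta^3$. The numbers $g_n=\operatorname{Re}(x_n\exp(-\iu n\beta))$ satisfy $g_{n+1}=\alpha_n\cos((n+1)\beta)+(1-\alpha_n)g_n\cos\beta$. Therefore
\[
\alpha_n\cos((n+1)\beta)\le g_{n+1}-g_n+(\alpha_n+\beta^2/2)|x_n|.
\]
Taking Ces\`aro means gives $\beta^2/2\le\frac32\beta^2\limsup|x_n|$. Since $s_n\ge|x_n|\sin\beta-2\alpha_n$, we get $\limsup s_n\ge\frac13\sin\beta-4\beta^2>\beta/4$. Choose $n\ge u_1(k)$ with $s_n>\beta/4$, and keep the weights constant from this index on. We can then take $\theta=0$ and a rate $\sigma$ with $\sigma(j)=0$ whenever $j+1\le\beta^{-3}$. Hence $u_2(k)+1>\beta^{-3}$.
\end{proof}

\subsection{Strong convergence in uniformly smooth spaces}

The next corollary applies in particular when $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\inf\lambda_n>0$. For uniformly smooth spaces, it therefore removes the uniform convexity assumed in \cite{AT17,Koh20}. In Hilbert spaces, a condition of the form $\alpha_n=o(\lambda_n^2)$ was used by Sulaver \cite{Sul26}.

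\begin{corollary}
Let $X$ be a uniformly smooth Banach space. Assume that $\sum\alpha_n=\infty$, that $\alpha_n/\min\{1,\lambda_{n+1}^2\}\to0$, and that $\sum\eps_n<\infty$ or $\eps_n=o(\alpha_n)$. Then $(x_n)$ converges strongly to a zero of $A$.
\end{corollary}
\begin{proof}
Let $(\bar x_n)$ be the error-free iteration with $\bar x_0=x_0$. Then
\begin{equation}\label{compare}
\|x_{n+1}-\bar x_{n+1}\|\le(1-(1-\rho)\alpha_n)\|x_n-\bar x_n\|+\eps_n.
\end{equation}
By Lemma~\ref{xu}, we may therefore assume that $e_n=0$. Let $K$ be a bound on $\N$.

The hypotheses imply $\sum\lambda_n^2=\infty$. Fix $C>0$. For large $N$, let $p<N$ be maximal with $R_{p+1,N}\ge C$. As $N\to\infty$, we have $p\to\infty$, and so $\kappa_p=\sup_{i\ge p}\alpha_i/\min\{1,\lambda_{i+1}^2\}\to0$. Note that $\lambda_l^2/R_{l,N}\le2(R_{l,N}-R_{l+1,N})$ and $R_{p+2,N}<C$, where $R_{N+1,N}=0$. Theorem~\ref{residual} thus gives
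\[
\|v_N\|\le6K/C+12K\kappa_p(1/C+2C).
\]
Since $C$ is arbitrary, $v_n\to0$. By \eqref{transfer}, $\|x_n-J_1x_n\|\to0$.

The rest is the standard argument of \cite{Xu04}. By \cite[Theorem 4.1]{Xu04}, applied to the nonexpansive mapping $J_1$ in the uniformly smooth space $X$, the points $z_t=tf(z_t)+(1-t)J_1z_t$ converge strongly as $t\downarrow0$ to a fixed point $z^*$ of $J_1$. Let $\mathcal J$ be the normalized duality mapping, which is uniformly continuous on bounded sets. Pairing $z_t-x_n=t(f(z_t)-x_n)+(1-t)(J_1z_t-x_n)$ with $\mathcal J(z_t-x_n)$ yields
\[
t\langle f(z_t)-z_t,\mathcal J(x_n-z_t)\rangle\le\|x_n-J_1x_n\|\,\|x_n-z_t\|.
\]
Letting $n\to\infty$ and then $t\downarrow0$, we get $\limsup\langle f(z^*)-z^*,\mathcal J(x_n-z^*)\rangle\le0$. The inequality $\|x+y\|^2\le\|x\|^2+2\langle y,\mathcal J(x+y)\rangle$ gives
\[
\|x_{n+1}-z^*\|^2\le(1-(1-\rho)\alpha_n)\|x_n-z^*\|^2+2\alpha_n\langle f(z^*)-z^*,\mathcal J(x_{n+1}-z^*)\rangle.
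\]
By Lemma~\ref{xu}, $x_n\to z^*$.
\end{proof}

\subsection{Linear rates for concrete parameter sequences}

We return to arbitrary normed spaces and take the weights of Sabach--Shtern type \cite{SS17} used in \cite[Section 5.3]{FL24}:
\[
\alpha_n=\frac2{(1-\rho)(n+n_0)},\qquad n_0=2\Big\lceil\frac1{1-\rho}\Big\rceil.
\]
Both examples given there have $\ell_n=O(n^{-2})$ and $\eps_n=O(n^{-2})$. For related estimates on inexact Halpern iterations in inner product spaces, see \cite{LXTZ24,YLHLT26}.

\begin{proposition}
Let $\ell_n=O(n^{-2})$ and $\eps_n=O(n^{-r})$, where $1/2\le r\le3/2$. Then, for every $\gamma>0$,
\[
\|x_{n+1}-x_n\|,\quad\|x_n-J_{\lambda_n}x_n\|,\quad\|x_n-J_\gamma x_n\|=O(n^{1/2-r}).
\]
For each such $r$, there is an iteration for which $\|x_{n+1}-x_n\|$ has exactly this order. Thus the rates are linear for $r=3/2$, asymptotic regularity holds for $r>1/2$, and neither threshold can be lowered.
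\end{proposition}
\begin{proof}
Suppose that $u_n\ge0$ and $u_{n+1}\le(1-\frac2{n+n_0})u_n+O(n^{-t})$ with $t<3$. Multiplying by $(n+n_0-1)(n+n_0)$ and summing shows that $u_n=O(n^{1-t})$. Let $(\bar x_n)$ be the error-free iteration with $\bar x_0=x_0$, which is bounded, and let $\bar y_n=J_{\lambda_n}\bar x_n$. By Lemma~\ref{onestep} and \eqref{compare},
\[
\|\bar x_{n+1}-\bar x_n\|,\ \|\bar y_{n+1}-\bar y_n\|=O(1/n),\qquad\|y_n-\bar y_n\|\le\|x_n-\bar x_n\|=O(n^{1-r}).
\]
Since $\prod(1-\ell_n)>0$, the sequence $(\lambda_n)$ lies in a compact subinterval of $(0,\infty)$. So Theorem~\ref{window} applies with $p=\lceil N/2\rceil$, a fixed $\Lambda$, and
\[
B=O(N^{1-r}),\qquad c=O(1/N),\qquad K=O(1+N^{1-r}).
\]
The two sums in \eqref{mainineq} are $O(1/N)$ and $O(N^{1/2-r})$. Hence $s_N=O(N^{1/2-r})$. The other two estimates follow from $\|x_N-y_N\|\le s_N+2K\alpha_N+\eps_N$ and \eqref{res2}.

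For the lower bound, take $A=A_*$, $x_0=0$, $f\equiv0$ and $\lambda_n=1$. For $\zeta=-\iu\tan\beta$ with $0<\beta<\pi/2$, put $e_n(\zeta)=(n+1)^{-r}\exp(\iu(n+1)\beta)$, and put $e_n(\zeta)=0$ elsewhere. At the former points, $x_n(\zeta)=h_n\exp(\iu n\beta)$, where $h_0=0$ and
\[
h_{n+1}=(1-\alpha_n)h_n\cos\beta+(n+1)^{-r}.
\]
Let $N$ be large and $\beta=N^{-1/2}$. The product $\prod_{N/2\le n<N}\big((1-\alpha_n)\cos\beta\big)$ is bounded below by a positive constant independent of $N$. So $h_N\ge c_0N^{1-r}$ for some $c_0>0$ independent of $N$, and $s_N\ge h_N\sin\beta\ge\frac12c_0N^{1/2-r}$.
\end{proof}

\end{document}
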